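# How nonconvex can an optimal control problem be? A universality theorem for $-\Delta y+y^3=u$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard tracking problem for $-\Delta y+y^3=u$ with unconstrained distributed control. The bounded Lipschitz domain, in dimension two or three, and the positive Tikhonov parameter are arbitrary but fixed. Let $\varphi$ be a smooth function of finitely many variables that tends to infinity, has positive radial derivative outside a ball, and has only critical points of finite multiplicity. We prove that, for a suitable smooth target, a global diffeomorphism of the control space transforms the cost functional exactly into $\varphi(\xi)+\|v\|^2+\mathrm{const}$. Conversely, every target leads to such a normal form, possibly with critical points of infinite multiplicity. In particular, the problem can have any finite number of solutions, and the second-order sufficient condition can fail with any finite corank and to arbitrarily high order.

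**Mathematics Subject Classification (2020).** Primary 49K20; Secondary 35J61, 58E05, 58K40.

**Keywords.** optimal control, sufficient optimality conditions, multiple minima, universality, normal form.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $\nu>0$. For a target $y_d\in L^2(\Omega)$, we investigate the problem

$$\min_{u\in L^2(\Omega)} J(u):=\frac12\|y_u-y_d\|_{L^2}^2+\frac\nu2\|u\|_{L^2}^2, \tag{1.1}$$

where the state $y_u$ solves

$$-\Delta y+y^3=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.2}$$

This is a basic model problem of nonlinear PDE-constrained optimization, see [15]. Every local solution $\bar u$ is stationary, that is, $J'(\bar u)=0$. Stability results and error estimates usually require in addition the second-order sufficient condition

$$J''(\bar u)[v,v]\ge\alpha\|v\|_{L^2}^2\quad\forall v\in L^2(\Omega) \tag{1.3}$$

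with some $\alpha>0$.

Rösch and Wachsmuth [12, 16] showed how (1.3) can be verified near a computed control. In [16], they applied their method to a problem with state equation (1.2) and two local minima. There, the two minima were created by a double-well control cost. This leaves a more basic question open. The equation (1.2) is monotone, and the cost in (1.1) is strictly convex in $(y,u)$. Does this structure restrict the situations that a verification method can meet? It might limit the number of local solutions, or the ways in which (1.3) can fail.

We show that it does not. Let $\varphi\in C^\infty(\mathbb R^m)$ tend to infinity, have positive radial derivative outside a ball, and have only critical points of finite multiplicity. Then there are a target $y_d\in C_c^\infty(\Omega)$, a constant $c$, and a diffeomorphism $\Phi:\mathbb R^m\times\ell^2\to L^2(\Omega)$ such that

$$J(\Phi(\xi,v))=c+\varphi(\xi)+\|v\|_{\ell^2}^2\qquad\forall(\xi,v)\in\mathbb R^m\times\ell^2, \tag{1.4}$$

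see Theorem 5.3. The identity is exact and global. It prescribes all stationary points, their degeneracies, the differences of their costs, and the topology of all sublevel sets. Conversely, (1.4) holds for every target with some $\varphi$ that has the first two properties, see Theorem 5.4. Apart from critical points of infinite multiplicity, this determines exactly which cost functionals occur, up to diffeomorphisms and additive constants.

The closest earlier results concern non-uniqueness. Pighin [11] constructed targets with two global solutions on a ball, for boundary control and for disjoint control and observation regions. Christof and Hafemeyer [4] proved non-uniqueness for general non-affine control-to-state maps, provided that a desired control can be chosen together with $y_d$. Neither result applies to (1.1)–(1.2). In the opposite direction, Ahmad Ali, Deckelnick, and Hinze [1] proved global optimality of stationary points with small adjoint state. For an algorithmic study of control landscapes, we refer to [7]. Realization theorems are also known for the dynamics of parabolic equations, see Dancer and Poláčik [6]. There, the nonlinearity and the domain are designed for the purpose, whereas here both are fixed.

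The proof rests on the following observations. In terms of the state, $J$ is a fixed polynomial plus a linear term. The target selects the state $w$ about which we expand this polynomial. Fast oscillations of $w$ act like a nonnegative potential in a plate energy, and thin layers act like hinges of negative stiffness. From these two elements we build a plate with arbitrarily many buckling modes. On their span, the cost is close to a sum of fourth powers plus an arbitrary quadratic polynomial. Partial minimization of such quartics approximates every smooth function.

Several tools are classical. These are the reduction to finite dimensions [2], the splitting lemma [8], Tougeron's change of variables [14], and Colin de Verdière's method for preserving multiple eigenvalues [5]. Our construction uses the cubic nonlinearity, and it gives no bound on the target. Control constraints are covered only if they are wide enough.

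The article is organized as follows. Section 2 provides the abstract results on reductions. Quartic polynomials are treated in Section 3, and the plate is constructed in Section 4. The main theorems are proved in Section 5. Section 6 draws consequences for optimality conditions.

## 2. Reduction to finitely many variables

We begin with the hypotheses on the function $\varphi\in C^\infty(\mathbb R^m)$, $m\ge1$.

**Assumption 2.1.** We have $\varphi(\xi)\to\infty$ as $|\xi|\to\infty$, and $\xi\cdot\nabla\varphi(\xi)>0$ for all large $|\xi|$.

**Assumption 2.2.** There is $\mu\in\mathbb N$ such that, near each critical point $\xi_0$ of $\varphi$, every monomial of degree $\mu$ in $\xi-\xi_0$ is a linear combination of $\partial_1\varphi,\dots,\partial_m\varphi$ with smooth coefficients.

The second assumption expresses finite multiplicity. It holds for Morse functions and for polynomials with finitely many complex critical points. Under both assumptions, $\varphi$ has finitely many critical points.

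In this section, $X$ is a separable Hilbert space. A polynomial on $X$ is called *compact* if it is continuous in some norm in which all weakly convergent sequences of $X$ converge. Such a polynomial and its derivatives map weakly convergent sequences to norm convergent ones. We write $D$ for the closed unit ball of $\mathbb R^m$. All diffeomorphisms are of class $C^\infty$.

Our functionals may depend affinely on a parameter $\sigma$ in a compact set $\Sigma\subset\mathbb R^l$, which we often suppress. Bounds and limits are then uniform in $\sigma$. When we pass to subsequences, we let the parameters converge as well.

**Definition 2.3.** Let $G\in C^\infty(X)$, and let $L:X\to\mathbb R^m$ be linear, bounded, and onto. We say that $G$ *reduces to* $\psi:D\to\mathbb R$ by means of $L$ if the following holds.

* **(R1)** For each $\xi\in D$, the functional $G$ has a unique minimizer $z(\xi)$ on the fiber $\{Lz=\xi\}$, and $\psi(\xi)=G(z(\xi))$. The minimizer depends continuously on $(\xi,\sigma)$, and $G''(z(\xi))$ is coercive on $\ker L$.
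* **(R2)** Every stationary point of $G$ equals $z(\xi)$ for some $\xi$ with $|\xi|<1$.

By the implicit function theorem, $z$ and $\psi$ are smooth in $\xi$, and their derivatives are continuous in $(\xi,\sigma)$. We will often apply this definition to penalized functionals

$$G_k(z)=\|z\|_X^2+T(z)+\pi_k(z)+r_k(z).$$

Here, $T$ and $r_k$ are compact polynomials, $\pi_k\ge0$ is a bounded quadratic form, and only $T$ depends on $\sigma$. We set $|z|_k^2:=\|z\|_X^2+\pi_k(z)$.

**Assumption 2.4.** Let $H$ be a closed subspace of $X$.

1. The forms $\pi_k$ vanish on $H$. If $z_k\rightharpoonup z$ and $\pi_k(z_k)$ is bounded along a subsequence, then $z\in H$.
2. The degrees of the $r_k$ are bounded, and $\sup_{|z|_k\le1}|r_k(z)|\to0$.
3. For each $t$, the sets $\{G_k\le t\}$ are bounded in $|\cdot|_k$, uniformly in $k$. The same holds for the sets of stationary points of $G_k$.

**Lemma 2.5.** *Let Assumption 2.4 hold, and let $L:X\to\mathbb R^m$ be linear and bounded. Suppose that $G:=(\|\cdot\|_X^2+T)|_H$ reduces to $\psi$ by means of $L|_H$. Then, for large $k$, $G_k$ reduces by means of $L$ to a function $\psi_k$, and $\psi_k\to\psi$ in $C^j(D)$ for every $j$.*

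*Proof.* By polarization, $r_k$ and its derivatives tend to zero on bounded sets, where everything is measured in $|\cdot|_k$. Call a sequence $(z_k)$ *adapted to* $\xi\in D$ if $|z_k|_k$ is bounded and $z_k\rightharpoonup z(\xi)$. For such a sequence we claim that

$$\liminf_{k\to\infty}\ \inf\{G_k''(z_k)[v,v]:\ v\in\ker L,\ |v|_k=1\}>0. \tag{2.1}$$

Otherwise, along a subsequence, there are such vectors $v_k$ with $2+T''(z_k)[v_k,v_k]\le o(1)$. A weak limit $v$ lies in $H\cap\ker L$ and satisfies $\|v\|_X\le1$ and $T''(z(\xi))[v,v]\le-2$. Hence $v\neq0$ and $G''(z(\xi))[v,v]\le0$, which contradicts (R1).

Convex combinations of adapted sequences are adapted. Thus (2.1) and the mean value theorem give a uniqueness property. If $(z_k)$ and $(z_k')$ are adapted to $\xi$, if $Lz_k=Lz_k'$, and if $G_k'(z_k)$ and $G_k'(z_k')$ vanish on $\ker L$, then $z_k=z_k'$ for large $k$.

Minimizers of $G_k$ on fibers exist by the direct method. Let $\xi_k\to\xi$ in $D$, and let $z_k$ minimize $G_k$ on $\{Lz=\xi_k\}$. Then

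$$G_k(z_k)\le G_k(z(\xi_k))\to\psi(\xi),$$

so $|z_k|_k$ is bounded. Each weak limit point $z$ lies in $H$, satisfies $Lz=\xi$, and has $G(z)\le\psi(\xi)$ by lower semicontinuity. Consequently, $(z_k)$ is adapted to $\xi$, and $G_k(z_k)\to\psi(\xi)$.

Since $D\times\Sigma$ is compact, it follows that for large $k$ all fiber minimizers $z_k(\xi)$ are unique. Moreover, $G_k''(z_k(\xi))$ is uniformly coercive on $\ker L$ with respect to $|\cdot|_k$, and $\psi_k\to\psi$ uniformly. For fixed $k$, uniqueness gives weak continuity of the minimizer in $(\xi,\sigma)$. Convergence of the minimal values then gives convergence of the norms $|\cdot|_k$. This proves (R1).

Next, let $z_k$ be stationary for $G_k$. Along a subsequence, $z_k\rightharpoonup z\in H$. For $v\in H$, the Cauchy–Schwarz inequality yields $\pi_k'(z_k)v=0$, and therefore $G'(z)v=0$. Thus $z=z(\xi)$ with $|\xi|<1$. By the uniqueness property, $z_k$ is the minimizer on its fiber for large $k$. This proves (R2).

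Finally, fix a right inverse of $L$ with values in $H$, and differentiate the identity $G_k'(z_k(\xi))|_{\ker L}=0$ repeatedly. By uniform coercivity, every derivative of $z_k(\cdot)$ is bounded in $|\cdot|_k$ independently of $k$. Hence $(\psi_k)$ is bounded in every $C^j(D)$, and interpolation completes the proof. □

A reduction determines the functional globally.

**Lemma 2.6.** *Let $\dim X=\infty$, let $T$ be a compact polynomial, and let $G=\|\cdot\|_X^2+T$ have bounded sublevel sets. Suppose that $G$ reduces to $\varphi|_D$, where $\varphi$ satisfies Assumption 2.1 and $\xi\cdot\nabla\varphi>0$ for $|\xi|\ge1$. Then there is a diffeomorphism $\Phi:\mathbb R^m\times\ell^2\to X$ with $G(\Phi(\xi,v))=\varphi(\xi)+\|v\|^2$.*

*Proof.* Identify $\ker L$ with $\ell^2$, and set $f(\xi,v):=\varphi(\xi)+\|v\|^2$. Taylor's formula gives

$$G(z(\xi)+v)=\varphi(\xi)+(A(\xi,v)v,v)_X$$

with self-adjoint operators $A(\xi,v)$ on $\ker L$ that depend smoothly on $(\xi,v)$. For $\xi\in D$ and small $v$, they are uniformly positive definite and have bounded derivatives. The inverse function theorem therefore applies to $v\mapsto A(\xi,v)^{1/2}v$, uniformly in $\xi$. We obtain $\rho>0$ and a bi-Lipschitz diffeomorphism $\Phi_0$ from $\{|\xi|<1,\ \|v\|<2\rho\}$ onto an open subset of $X$, with $\Phi_0(\xi,0)=z(\xi)$ and $G\circ\Phi_0=f$.

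Choose $0<R'<R<1$ such that $\xi\cdot\nabla\varphi>0$ for $|\xi|\ge R'$. Put

$$K:=\{|\xi|^2/R^2+\|v\|^2/\rho^2\le1\}.$$

The set $\Phi_0(K)$ is closed and has boundary $\Phi_0(\partial K)$. Its interior contains all stationary points of $G$.

For $a>0$, the vector field $(\xi,av)$ points strictly outward on $\partial K$. The derivative of $f$ along it is $\xi\cdot\nabla\varphi+2a\|v\|^2$. For large $a$, this has a positive lower bound on every bounded set outside the interior of $K$. Dividing by it, we get a field $\Xi_1$ with $f'\Xi_1=1$.

Outside the interior of $\Phi_0(K)$, we define a field $\Xi_2$ with $G'\Xi_2=1$. Near $\Phi_0(\partial K)$ it is the image of $\Xi_1$ under $\Phi_0$. Outside the image of a slightly larger ellipsoid it is $\nabla G/\|\nabla G\|^2$. In between, we take a convex combination with a smooth cut-off function. Since $T$ is compact, $\nabla G$ is bounded away from zero on closed bounded sets without stationary points. Hence both fields are bounded on bounded sets.

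The functions $f$ and $G$ are bounded below and have bounded sublevel sets. Thus forward trajectories exist for all times, and backward trajectories reach $\partial K$, respectively $\Phi_0(\partial K)$, in finite time. By transversality, the flows identify both exterior regions diffeomorphically with $\partial K\times[0,\infty)$. The resulting map between these regions transforms $G$ into $f$ and agrees with $\Phi_0$ near $\partial K$. Together with $\Phi_0|_K$, it defines $\Phi$. □

The last lemma of this section will turn an approximation into an identity. The argument is due to Tougeron [14].

**Lemma 2.7.** *Let $\varphi$ satisfy Assumptions 2.1 and 2.2, with all critical points in the interior of $D$. Let $e\in C^\infty(\mathbb R^m)$ be supported in $2D$, and let its derivatives of order less than $2\mu$ vanish at these points. If $\|e\|_{C^{2\mu+1}}$ is below a threshold depending only on $\varphi$, then $\varphi+e=\varphi\circ h$ for a diffeomorphism $h$ of $\mathbb R^m$.*

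*Proof.* We can write $e=\nabla\varphi^TE\,\nabla\varphi$ with a smooth matrix function $E$ supported in $2D$ and $\|E\|_{C^1}\le C\|e\|_{C^{2\mu+1}}$. Near the critical points, this follows from Taylor's formula and Assumption 2.2. Elsewhere we take $E=e|\nabla\varphi|^{-2}I$, and we combine these choices by a partition of unity.

For $h(\xi)=\xi+A(\xi)\nabla\varphi(\xi)$, we have

$$\varphi\circ h-\varphi=\nabla\varphi^T\big(A+A^TS(\xi,A)A\big)\nabla\varphi,\qquad S(\xi,A):=\int_0^1(1-t)\,\varphi''(\xi+tA\nabla\varphi)\,dt.$$

For small $E$, the equation $A+A^TS(\xi,A)A=E$ has a solution that is smooth in $(\xi,E)$ and vanishes for $E=0$. Then $h-\mathrm{id}$ has compact support and is small in $C^1$. Hence $h$ is a diffeomorphism. □

## 3. Minimizing sums of fourth powers

We now approximate a given function by reductions of very simple polynomials. The parameter $\sigma$ will later serve to meet the vanishing conditions of Lemma 2.7.

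**Assumption 3.1.** Let $\varphi^\sigma=\varphi+\sum_{i=1}^l\sigma_i\varphi_i$ with $\varphi\in C^\infty(\mathbb R^m)$ and polynomials $\varphi_i$. We require $\xi\cdot\nabla\varphi^\sigma(\xi)>0$ for $|\xi|=1$ and $\sigma\in\Sigma$.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $j\ge1$ and $\varepsilon>0$. Then there are $N$ and a polynomial $Q^\sigma$ on $\mathbb R^N$ of degree at most two such that*

$$\sum_{i=1}^Ns_i^4+Q^\sigma(s)$$

*reduces to a function $\psi^\sigma$ with $\|\psi^\sigma-\varphi^\sigma\|_{C^j(D)}<\varepsilon$. The polynomial $Q^\sigma$ is affine in $\sigma$, and its quadratic part is independent of $\sigma$.*

*Proof.* Each of the following steps changes the reduced function arbitrarily little in $C^j(D)$.

*Step 1: polynomials.* Choose $\delta>0$ such that $\xi\cdot\nabla\varphi^\sigma>0$ for $1\le|\xi|\le1+2\delta$. Approximate $\varphi$ by a polynomial in $C^j((1+2\delta)D)$, and add a high even power of $|\xi|/(1+\delta)$. We may thus assume that $\varphi$ is a polynomial and that $\xi\cdot\nabla\varphi^\sigma>0$ for all $|\xi|\ge1$.

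*Step 2: quartic polynomials.* We use the familiar device of introducing new variables for products. Put $x^0:=\xi$ and $x^i:=(x^{i-1},t^i)$ for $i=1,\dots,I$, where $t^i$ is a square matrix of new variables. Set

$$e^i:=t^i-x^{i-1}\otimes x^{i-1},\qquad x:=x^I,\qquad e:=(e^1,\dots,e^I).$$

The map $x\mapsto(\xi,e)$ is polynomial and has a polynomial inverse. On $\{e=0\}$, each coordinate $x_\alpha$ is a monomial in $\xi$ of some degree $d_\alpha\ge1$, and all monomials of degree $1,\dots,2^I$ occur. For large $I$ there is hence a function $\Lambda^\sigma(x)$, affine in $x$ and in $\sigma$, that equals $\varphi^\sigma$ on $\{e=0\}$.

For a small $\eta>0$, consider

$$G_k(x):=k|e|^2+\Lambda^\sigma(x)+\eta|x|^2,\qquad Lx:=\xi.$$

Its restriction to $\{e=0\}$ is close to $\varphi^\sigma$ on $D$ and has no critical point with $|\xi|\ge1$. So this restriction reduces to itself.

Let $\mathcal E:=\sum_\alpha d_\alpha x_\alpha\partial_\alpha$. The components of $e$ are homogeneous with respect to the weights $d_\alpha$, so $\mathcal E|e|^2\ge|e|^2$. Therefore

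$$\min\{G_k,\ \mathcal EG_k\}\ge k|e|^2+\tfrac\eta2|x|^2-C. \tag{3.1}$$

Lemma 2.5 applies in the coordinates $(\xi,e)$ with $\pi_k=k|e|^2$. The change of coordinates preserves the fibers of $L$, and hence also (R1) and (R2). We fix a large $k$.

*Step 3: fourth powers.* The quartic part of $G_k$ is $k\sum_{i<I}|x^i|^4$. Each $|x^i|^4$ is a positive multiple of the mean of $(\omega\cdot x^i)^4$ over all unit vectors $\omega$. By Carathéodory's theorem, it is a finite sum of fourth powers of linear forms. By polarization, the cubic part of $G_k$ is $\sum_ia_i(x)^3$ with linear forms $a_i$.

Put $P_4:=\sum_ia_i^4+\kappa\sum_\alpha x_\alpha^4$, with $\kappa>0$ so large that $\mathcal EP_4\ge0$. Then (3.1) also holds for $G_k+\tau P_4$, $\tau>0$. Lemma 2.5 applies as $\tau\to0$, with remainder $\tau P_4$ and no penalty. Fix a small $\tau$. Since $a^3+\tau a^4-\tau(a+\frac1{4\tau})^4$ is quadratic in $a$, we obtain

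$$G_k(x)+\tau P_4(x)=\sum_{i=1}^N(Ax+b)_i^4+Q_1^\sigma(x)$$

with a matrix $A$, a vector $b$, and $\deg Q_1^\sigma\le2$. The numbers $(\tau\kappa)^{1/4}x_\alpha$ are among the components of $Ax+b$. Thus there is a linear map $A^-$ with $A^-(Ax+b)=x$ for all $x$.

*Step 4: independent variables.* On $\mathbb R^N$, consider

$$\sum_is_i^4+Q_1^\sigma(A^-s)+K\operatorname{dist}(s-b,\operatorname{ran}A)^2$$

together with the linear map $LA^-$. In the variable $z=s-b$, the last term is a penalty $\pi_K$ for $H=\operatorname{ran}A$. Both the functional and its derivative in the direction $z$ are at least $\pi_K(z)+c|z|^4-C$ with $c>0$. Lemma 2.5 yields the claim for large $K$. □

## 4. A plate with many buckling modes

A *hinge* is a closed flat disc of dimension $n-1$, together with a smooth function $\chi$ on its hyperplane that is positive inside the disc and zero outside. For $n=2$, the disc is a segment. A *hinge system* $(\Gamma,\chi)$ consists of finitely many disjoint hinges.

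For a smooth bounded open set $O$ and $V\in L^\infty(O)$, we define

$$H(O,\Gamma):=\{z\in H_0^2(O):\ z=0\text{ on }\Gamma\},\qquad q(z):=\int_O\big(|\Delta z|^2+Vz^2\big)-\int_\Gamma\chi^2|\partial_nz|^2.$$

Here, $\partial_n$ is the normal derivative, and functions are extended by zero. The last two terms of $q$ are compact. We also need the quartic form

$$P(z):=6\int z^2|\nabla z|^2=\tfrac32\|\nabla(z^2)\|_{L^2}^2.$$

Our aim is a nonnegative form $q$ whose kernel has a basis of almost disjointly supported functions with linearly independent products. Weak coupling of separate pieces would normally split a multiple eigenvalue. We prevent this by giving each new piece a different symmetry.

Let $(\rho,\theta,x_3)$ be cylindrical coordinates, with $x_3$ omitted if $n=2$. A *ring* is a set $\mathcal T=\{(\rho,x_3)\in\omega\}$, where $\omega$ is an open interval or disc with closure in $\{\rho>0\}$.

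**Lemma 4.1.** *Let $\mathcal T$ be a ring, let $M\in\mathbb N$ be sufficiently large, and let $R$ be the rotation by the angle $\pi/M$. There are an $R$-invariant hinge system in $\overline{\mathcal T}$ and an $R$-invariant potential $V\ge3/4$ such that $q\ge0$ on $H(\mathcal T,\Gamma)$. The kernel of $q$ is spanned by one function $z\ne0$, and $z\circ R=-z$.*

*Proof.* Put $\alpha:=\pi/M$ and $\Gamma:=\overline{\mathcal T}\cap\{\theta\in\alpha\mathbb Z\}$. Fix a smooth function $\chi_0(\rho,x_3)$ that is positive in $\omega$ and zero outside, and let $\kappa:=\max\rho\chi_0^2$.

Consider the $H^2$-functions on the wedge $\{0<\theta<\alpha\}$ that vanish outside $\mathcal T$ and on both faces. On this space, let $c>0$ be the minimum of $a/b$, where

$$a(z):=\int\big(|D^2z|^2+z^2\big),\qquad b(z):=\frac12\int_{\text{faces}}\chi_0^2|\partial_nz|^2.$$

The minimum is attained because $b$ is compact. We claim that all minimizers are even with respect to the mid-plane $\theta=\alpha/2$.

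An odd function vanishes at both ends of every segment that runs perpendicularly from a face to the mid-plane. Such a segment has length $h=\rho\tan(\alpha/2)$, where $\rho$ refers to its starting point. If $f(0)=f(h)=0$, then

$$f'(0)^2=\Big(\int_0^h(1-t/h)f''\,dt\Big)^2\le\frac h3\int_0^h|f''|^2dt.$$

These segments fill the wedge. Integrating over the faces, we find for odd functions

$$\frac{a(z)}{b(z)}\ge\frac6{\kappa\tan(\alpha/2)}=\frac{12+o(1)}{\kappa\alpha}\qquad(\alpha\to0).$$

Now take $z=\theta(\alpha-\theta)\zeta(\rho,x_3)$ with a fixed smooth $\zeta\neq0$ supported in $\{\rho\chi_0^2>\kappa/2\}$. Then

$$a(z)=4\alpha\int_\omega\zeta^2\rho^{-3}+O(\alpha^2),\qquad b(z)=\alpha^2\int_\omega\chi_0^2\zeta^2\rho^{-2}\ge\frac{\kappa\alpha^2}2\int_\omega\zeta^2\rho^{-3}.$$

Hence $c\le(8+o(1))/(\kappa\alpha)$. Even and odd functions are orthogonal for both $a$ and $b$, so the claim follows for large $M$.

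Set $\chi:=\sqrt c\,\chi_0$ and, for the moment, $V:=1$. Since $\int|\Delta z|^2=\int|D^2z|^2$ on $H_0^2(\mathcal T)$, the form $q$ is the sum of the forms $a-cb$ over the $2M$ wedges. Thus $q\ge0$. Its kernel $E$ is nontrivial, because a minimizer can be extended by successive odd reflections.

Every $z\in E$ is even in each wedge. So $\partial_\theta z$ changes its sign from one hinge to the next. The function $z+z\circ R\in E$ then has zero normal derivative on $\Gamma$, which forces it to vanish. Hence $z\circ R=-z$ for all $z\in E$.

It remains to make the kernel one-dimensional. Choose $x_0\in\mathcal T$ at which some element of $E$ is nonzero. Let $-W$ be the sum of the $2M$ rotated copies of a narrow nonnegative bump function at $x_0$ with integral one. On $E$, the form $\int Wz^2$ is close to $-2Mz(x_0)^2$. Its lowest eigenvalue relative to the $L^2$-norm is therefore simple.

By first-order perturbation theory [9], the lowest eigenvalue $\lambda(t)=O(t)$ of $q+t\int Wz^2$ is simple for small $t>0$, and its eigenfunction is close to $E$. Simplicity gives $z\circ R=\pm z$, and closeness to $E$ gives the minus sign. We take $V:=1+tW-\lambda(t)$. □

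We will use weak unique continuation in the following form [3]. A vector function $Z\in H^2_{\rm loc}$ with $|\Delta Z|\le C|Z|$ on a connected open set is zero if it vanishes on a nonempty open subset. With $Z=(z,\Delta z)$, this applies to solutions of $\Delta^2z+Vz=0$ with bounded $V$.

**Theorem 4.2.** *Let $N\in\mathbb N$ and $\eta>0$. There are a hinge system in the open unit ball $B\subset\mathbb R^n$ and a bounded potential $V\ge1/2$ such that $q\ge0$ on $H(B,\Gamma)$, and the kernel of $q$ has a basis $z_1,\dots,z_N$ with the following properties:*

* *(a) the products $z_iz_{i'}$, $i\le i'$, are linearly independent;*
* *(b) $\big|P(\sum_is_iz_i)-\sum_is_i^4\big|\le\eta|s|^4$ for all $s\in\mathbb R^N$.*

*Proof.* Let $B_j:=\{|x|<j/N\}$, and choose rings with $\overline{\mathcal T_j}\subset B_j\setminus\overline{B_{j-1}}$. Take $M$ so large that Lemma 4.1 applies to every $\mathcal T_j$ with $M_j:=2^{N-j}M$. The corresponding rotations satisfy $R_{j+1}=R_j^2$.

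We construct by induction a form on $B_j$ with a $j$-dimensional kernel. It will be nonnegative, satisfy (a), satisfy (b) with $j\eta/N$ in place of $\eta$, and have $\operatorname{ess\,inf}V>1/2$. Moreover, its hinge system, potential, and kernel elements will be invariant under $R_j^2$. For $j=0$ there is nothing to construct.

*The uncoupled form.* Suppose that the form on $B_{j-1}$ is given. Put $R:=R_j$ and $O:=B_{j-1}\cup\mathcal T_j$. Add the hinges and the potential of Lemma 4.1 on $\mathcal T_j$, and set $V=1$ on $B_j\setminus O$. This defines an $R$-invariant form $q$ on $H:=H(B_j,\Gamma)$.

Let $H_\infty\subset H$ consist of the functions that vanish outside $O$. There, $q$ is nonnegative with kernel $E=\operatorname{span}\{z_1,\dots,z_j\}$, where $z_j$ is the ring mode normalized by $P(z_j)=1$. We have $z_i\circ R=z_i$ for $i<j$, and $z_j\circ R=-z_j$.

Let $\mathcal W$ be the span of $z_j^2$ and the products $z_iz_{i'}$ with $i\le i'<j$. These functions are bounded, $R$-invariant, and linearly independent. A quadratic form on $E$ is $R$-invariant exactly if it does not couple $z_j$ to the other $z_i$. Consequently, the map

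$$W\mapsto\Big(z\mapsto\int Wz^2\Big) \tag{4.1}$$

is an isomorphism from $\mathcal W$ onto the $R$-invariant quadratic forms on $E$.

*Coupling.* For $K>0$ and $W\in\mathcal W$, set

$$q_{K,W}(z):=q(z)+K\int_{B_j\setminus O}z^2+\int Wz^2.$$

For $K=\infty$, we omit the middle term and restrict the form to $H_\infty$. Let $E^\perp$ be the $L^2$-orthogonal complement of $E$ in $H$.

For some $K_0$, the form $q_{K_0,0}$ is coercive on $E^\perp$. Otherwise, the argument for (2.1) would give a nonzero $v\in H_\infty\cap E^\perp$ with $q(v)\le0$. Thus $q_{K,W}$ is uniformly coercive on $E^\perp$ for $K\ge K_0$ and small $W$. Define

$$m_{K,W}(z):=\min\{q_{K,W}(z+v):\ v\in E^\perp\},\qquad z\in E.$$

This is an $R$-invariant quadratic form on $E$ that depends continuously on $W$. The minimizing element $Z_{K,W}z:=z+v$ is linear in $z$. The operators $Z_{K,W}$ commute with $R$ and are uniformly bounded.

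As $K\to\infty$, weak limits of the minimizers lie in $H_\infty$. Hence $m_{K,W}$ increases to $m_{\infty,W}$. By Dini's theorem, the convergence is uniform on a small closed ball in $\mathcal W$. Since $q(z+v)=q(v)$ for $z\in E$ and $v\in H_\infty$, we also have

$$m_{\infty,W}(z)=\int Wz^2+O(\|W\|^2)\|z\|^2.$$

By (4.1) and Brouwer's theorem, every sufficiently small ball about $0\in\mathcal W$ contains a zero of $W\mapsto m_{K,W}$ once $K$ is large. So there are $W_K\to0$ with $m_{K,W_K}=0$.

The form $q_{K,W_K}$ is then nonnegative on $H$, and its kernel has the basis $z_i^K:=Z_{K,W_K}z_i$. A weak limit point of $z_i^K$ lies in $H_\infty\cap(z_i+E^\perp)$ and has $q\le0$, so it equals $z_i$. Thus $z_i^K\to z_i$ uniformly and in $H^1$. Since $P$ is additive on functions with disjoint supports, (b) holds for large $K$. So does the bound on the potential. All objects are invariant under $R^2$.

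*Independence of the products.* A linear relation between the products $z_i^Kz_{i'}^K$ splits into an $R$-invariant part and a part that changes sign under $R$. Both parts vanish. The products in the first part converge to a basis of $\mathcal W$, so their coefficients are zero for large $K$. The second part reads

$$z_j^K\sum_{i<j}c_iz_i^K=0.$$

The sum solves $\Delta^2z+Vz=0$, with the new bounded potential, in the connected set $B_j\setminus\Gamma$. It vanishes on the nonempty open set $\{z_j^K\ne0\}$. Unique continuation gives $c_i=0$ for all $i$, which proves (a). □

## 5. Application to the optimal control problem

From now on, $(\cdot,\cdot)$ denotes the $L^2$ inner product, and

$$X:=\{y\in H_0^1(\Omega):\ \Delta y\in L^2(\Omega)\},\qquad\|y\|_X:=\|\Delta y\|_{L^2}.$$

This space embeds compactly into $H_0^1(\Omega)\cap C(\overline\Omega)$ and continuously into $H^2_{\rm loc}(\Omega)$. By monotonicity and the inverse function theorem, $y\mapsto-\Delta y+y^3$ is a diffeomorphism from $X$ onto $L^2(\Omega)$. Integration by parts gives

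$$J(u)=\frac\nu2F(y_u)-(y_d,y_u)+\text{const},\qquad F(y):=\|y\|_X^2+\frac1\nu\int y^2+P(y)+\int y^6. \tag{5.1}$$

For $w\in C_c^\infty(\Omega)$, let $F_w(z):=F(w+z)-F(w)-F'(w)z$. Given $f\in C_c^\infty(\Omega)$, the target

$$y_d:=w+\nu(-\Delta+3w^2)(-\Delta w+w^3)-\frac\nu2f \tag{5.2}$$

belongs to $C_c^\infty(\Omega)$ and leads to

$$J(u)=\frac\nu2\big(F_w(z)+(f,z)\big)+\text{const},\qquad z=y_u-w. \tag{5.3}$$

Expanding the powers, we find

$$F_w(z)=F(z)+\mathcal B_w(z)+6(\nabla(wz),\nabla(z^2))+\int\big(15w^4z^2+20w^3z^3+15w^2z^4+6wz^5\big) \tag{5.4}$$

with

$$\mathcal B_w(z):=6\int\big(w^2|\nabla z|^2+4wz\,\nabla w\cdot\nabla z+z^2|\nabla w|^2\big).$$

The next lemma shows that suitable functions $w$ generate potentials and hinges. We write $X_\Gamma:=\{z\in X:\ z=0\text{ on }\Gamma\}$.

**Lemma 5.1.** *Let $(\Gamma,\chi)$ be a hinge system in $\Omega$, and let $U\ge0$ be bounded and measurable with compact support in $\Omega$. There are $w_k\in C_c^\infty(\Omega)$, positive numbers $\delta_k\to0$, a constant $\gamma>0$, and a compact quadratic form $T_\Gamma$ vanishing on $X_\Gamma$ such that*

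$$F_{w_k}(z)=F(z)+\int Uz^2-\int_\Gamma\chi^2|\partial_nz|^2+T_\Gamma(z)+\pi_k(z)+r_k(z)\quad\forall z\in X,$$

*where $\pi_k(z)=\gamma\delta_k^{-2}\int_\Gamma\chi^2z^2$. The remainder $r_k$ is a sum of homogeneous compact polynomials of degrees two to five. Each of them is bounded in absolute value by $o(1)\mathcal N_k(z)$, uniformly in $z$, where*

$$\mathcal N_k(z):=|z|_k^2+\int z^6,\qquad|z|_k^2=\|z\|_X^2+\pi_k(z).$$

*Proof.* Fix a smooth open set $\Omega'\Subset\Omega$ that contains $\Gamma$ and the support of $U$. The function $w_k$ will be the sum of an oscillating part and one layer for each hinge. These parts will have disjoint supports in $\Omega'$, so their contributions to (5.4) add up.

*The potential.* Choose uniformly bounded $\zeta_k\in C_c^\infty(\Omega'\setminus\Gamma)$ with $3\zeta_k^2\to U$ almost everywhere. Put

$$w=\epsilon_k\zeta_k\sin(x_1/\epsilon_k).$$

If $\epsilon_k\to0$ fast enough, then $w\to0$ uniformly, $\nabla w$ stays bounded, and $6|\nabla w|^2\to U$ weakly-$*$ in $L^\infty$. The set $\{z^2:\|z\|_X\le1\}$ is precompact in $L^1$. Hence

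$$\Big|\mathcal B_w(z)-\int Uz^2\Big|+\int w^4z^2\le o(1)\|z\|_X^2.$$

*A hinge.* The function $Y(\tau)=(1-|\tau|)^2$ satisfies $\int_{-1}^1(Y^2-\tau^2Y'^2)=2/15>0$. By density and scaling, there is an even $Y\in C_c^\infty(-1,1)$ with

$$6\int(Y^2-\tau^2Y'^2)\,d\tau=1.$$

Set $\gamma:=6\int Y'^2$. In Cartesian coordinates $(x',t)$ in which the hinge lies in $\{t=0\}$, we take

$$w=\delta^{-1/2}\chi(x')\,Y(t/\delta).$$

We choose $\delta=\delta_k\to0$ so small that all supports are disjoint and contained in $\Omega'$.

Let $z_0$ and $z_1$ be the traces of $z$ and $\partial_tz$ on the hinge. Put $h(x')^2:=\int_{-\delta}^\delta|\partial_t^2z|^2dt$. These three functions are bounded in $L^2$ of the hinge by $C\|z\|_X$. For $|\tau|\le1$, we have

$$Z(x',\tau):=\delta^{-1}z(x',\delta\tau)=\delta^{-1}z_0+\tau z_1+\varrho,\qquad|\varrho|,\,|\partial_\tau\varrho|\le\delta^{1/2}h.$$

The terms of $\mathcal B_w(z)$ that contain normal derivatives equal

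$$6\iint\chi^2\big(Y^2Z_\tau^2+4YY'ZZ_\tau+Y'^2Z^2\big)\,d\tau\,dx'.$$

We insert the expansion of $Z$ and use $\int YY'=\int\tau Y'^2=0$ and $\int4\tau YY'=-2\int Y^2$. The result is

$$\int\chi^2\big(\gamma\delta^{-2}z_0^2-z_1^2\big)\,dx'$$

up to an error of at most

$$C\delta^{1/2}\int\chi^2h\,\big(\delta^{-1}|z_0|+|z_1|+h\big)\,dx'\le C\delta^{1/2}|z|_k^2.$$

The tangential terms of $\mathcal B_w(z)$ are

$$6\int Y(\tau)^2\int\big(\chi^2|\nabla'z|^2+4\chi z\,\nabla'\chi\cdot\nabla'z+|\nabla'\chi|^2z^2\big)(x',\delta\tau)\,dx'\,d\tau.$$

Let $T_\Gamma(z)$ be this expression with $\delta=0$, summed over all hinges. It is compact by the trace theorem, and it vanishes on $X_\Gamma$. The traces of $z$ and $\nabla z$ at $t=\delta\tau$ and at $t=0$ differ in $L^2$ by at most $C\delta^{1/2}\|z\|_X$. So replacing the tangential terms by $T_\Gamma$ causes an error $O(\delta^{1/2})\|z\|_X^2$. Finally,

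$$\int w^4z^2=\delta\iint\chi^4Y^4Z^2\,d\tau\,dx'\le C\delta|z|_k^2.$$

*Terms of higher degree.* For the full function $w=w_k$, we now know that $\int w^4z^2\le o(1)|z|_k^2$. Hölder's inequality yields

$$\int|w|^i|z|^{6-i}\le\Big(\int w^4z^2\Big)^{i/4}\Big(\int z^6\Big)^{1-i/4}\le o(1)\mathcal N_k(z),\qquad i=1,\dots,4. \tag{5.5}$$

The only remaining term in (5.4) is a multiple of

$$(\nabla(wz),\nabla(z^2))=-2\int wz^2\Delta z-2\int wz|\nabla z|^2.$$

The first integral is $o(1)\mathcal N_k(z)$ by (5.5) with $i=2$. For the second one, we use (5.5) with $i=3$ and the Gagliardo–Nirenberg inequality [10] in the form $\|\nabla z\|_{L^3(\Omega')}^2\le C\|z\|_{H^2(\Omega')}\|z\|_{L^6(\Omega')}$. This gives

$$\int|wz||\nabla z|^2\le\|wz\|_{L^3}\|\nabla z\|^2_{L^3(\Omega')}\le o(1)\,\mathcal N_k(z)^{\frac13+\frac12+\frac16},$$

and the lemma follows. □

We can now combine the results of Sections 3 and 4.

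**Theorem 5.2.** *Let Assumption 3.1 hold, and let $j\ge1$ and $\varepsilon>0$. There are $w,g_1,\dots,g_m,f^\sigma\in C_c^\infty(\Omega)$ and $c^\sigma\in\mathbb R$, with $f^\sigma$ and $c^\sigma$ affine in $\sigma$, such that*

$$F_w(z)+(f^\sigma,z)+c^\sigma$$

*reduces on $X$, by means of $Lz=((g_i,z))_{i=1}^m$, to a function $\psi^\sigma$ with $\|\psi^\sigma-\varphi^\sigma\|_{C^j(D)}<\varepsilon$.*

*Proof.* We start from the quartic $\sum s_i^4+Q^\sigma(s)$ of Lemma 3.2. Again, every step changes the reduced function arbitrarily little.

*Step 1: buckling modes.* Take the plate of Theorem 4.2, with kernel $E$. Lemma 2.5, applied without penalty as $\eta\to0$, allows us to replace $\sum s_i^4$ by $P(\sum s_iz_i)$. We fix a small $\eta$ and identify $\mathbb R^N$ with $E$.

By Theorem 4.2(a), the quadratic part of $Q^\sigma$ equals $\int Wz^2$ on $E$ for some $W\in L^\infty(B)$. Every linear functional on $E$ is represented by a function in $C_c^\infty(B)$. Our functional on $E$ therefore has the form

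$$P(z)+\int Wz^2+(f^\sigma,z)+c^\sigma,$$

and $Lz=((g_i,z))_i$, with $f^\sigma,g_i\in C_c^\infty(B)$.

*Step 2: small amplitudes.* For $0<r<1$, consider on $H(B,\Gamma)$ the functional

$$G_r(z):=r^{-2}q(z)+\int Wz^2+P(z)+r^2\int z^6+(f^\sigma,z)+c^\sigma.$$

Since $q\ge0$ is a compact perturbation of $\int|\Delta z|^2$, the form $q(z)+\|z\|_{L^2}^2$ is the square of an equivalent norm. We use this norm, the penalty $(r^{-2}-1)q$ for the subspace $E$, and the remainder $r^2\int z^6$. Poincaré's inequality gives $P(z)\ge c\|z\|_{L^2}^4$. Hence both $G_r(z)$ and $G_r'(z)z$ are at least $r^{-2}q(z)+\|z\|_{L^2}^2-C$. Lemma 2.5 applies as $r\to0$.

*Step 3: dilation.* We may assume that $0\in\Omega$. Define $\lambda$ by $\lambda^{6-n}r^4=1$, and substitute $\tilde z(x)=\lambda r\,z(\lambda x)$. Then

$$\int|\Delta\tilde z|^2=r^{-2}\int|\Delta z|^2,\qquad P(\tilde z)=P(z),\qquad\int\tilde z^6=r^2\int z^6.$$

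The new hinges are $\lambda^{-1}\Gamma$ with weight $\lambda^{1/2}\chi(\lambda x)$. The new potential on $B':=\lambda^{-1}B$ is $\lambda^4(V+r^2W)(\lambda x)$. For small $r$, we have $B'\Subset\Omega$, and this potential is at least $1/\nu$. We fix such an $r$ and rename the rescaled objects. The functional $G_r$ becomes

$$G(z)=F(z)+\int Uz^2-\int_\Gamma\chi^2|\partial_nz|^2+(f^\sigma,z)+c^\sigma \tag{5.6}$$

on $H(B',\Gamma)$, with a bounded $U\ge0$ that vanishes outside $B'$.

*Step 4: passage to $\Omega$.* The space $H(B',\Gamma)$ consists of the elements of $X_\Gamma$ that vanish outside $B'$. Let $\Omega_k\Subset\Omega$ be increasing open sets that exhaust $\Omega$. We add the penalty $k\int_{\Omega_k\setminus B'}z^2$ to (5.6), considered on $X_\Gamma$.

By Ehrling's lemma, every compact quadratic form is bounded by $\frac14\|z\|_X^2+C\|z\|_{L^2}^2$. Together with $P\ge0$, this shows that the penalized functionals satisfy

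$$\min\{G_k(z),\ G_k'(z)z\}\ge\frac14\Big(|z|_k^2+\int z^6\Big)-C. \tag{5.7}$$

So Lemma 2.5 applies. We fix a large $k$ and include the penalty in $U$. Now (5.6) has the desired reduction on $X_\Gamma$, and $U\ge0$ is bounded with compact support in $\Omega$.

*Step 5: realization.* Let $w_k$ be given by Lemma 5.1, and put $G_k:=F_{w_k}+(f^\sigma,\cdot)+c^\sigma$ on $X$. That lemma gives the first two parts of Assumption 2.4 with $H=X_\Gamma$. The limit functional is (5.6), because $T_\Gamma$ vanishes on $X_\Gamma$. Both $r_k(z)$ and $r_k'(z)z$ are $o(1)\mathcal N_k(z)$, so (5.7) holds again for large $k$. A last application of Lemma 2.5 finishes the proof. □

The following theorem is the main result of the article.

**Theorem 5.3.** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, and let $\nu>0$. Let $\varphi\in C^\infty(\mathbb R^m)$ satisfy Assumptions 2.1 and 2.2. Then there are $y_d\in C_c^\infty(\Omega)$, $c\in\mathbb R$, and a diffeomorphism $\Phi:\mathbb R^m\times\ell^2\to L^2(\Omega)$ such that the cost functional of (1.1)–(1.2) satisfies*

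$$J(\Phi(\xi,v))=c+\varphi(\xi)+\|v\|_{\ell^2}^2\qquad\forall(\xi,v)\in\mathbb R^m\times\ell^2.$$

*Proof.* In view of (5.2) and (5.3), it suffices to obtain this normal form for a functional $F_w+(f,\cdot)$ on $X$. The factor $\nu/2$ is absorbed by rescaling $\varphi$ and $v$. After a dilation in $\xi$, we may assume that $\xi\cdot\nabla\varphi>0$ for $|\xi|\ge1$.

For a function $e$, let $\mathcal Je\in\mathbb R^l$ list its derivatives of order less than $2\mu$ at all critical points of $\varphi$. By Hermite interpolation, there are polynomials $\varphi_i$ with $\mathcal J(\sum\sigma_i\varphi_i)=\sigma$. Assumption 3.1 holds if $\Sigma$ is a small closed ball about $0$.

Apply Theorem 5.2 with $j=2\mu+1$. The map

$$\sigma\mapsto-\mathcal J(\psi^\sigma-\varphi^\sigma)$$

is continuous on $\Sigma$ and bounded by $C\varepsilon$. For small $\varepsilon$, Brouwer's theorem gives a fixed point $\sigma$ with $|\sigma|\le C\varepsilon$. The function $e:=\psi^\sigma-\varphi$ then satisfies

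$$\mathcal Je=0,\qquad\|e\|_{C^{2\mu+1}(D)}\le C\varepsilon.$$

By [13], $e$ has a smooth extension that is supported in $2D$ and obeys a bound of the same kind.

For small $\varepsilon$, we have $\xi\cdot\nabla(\varphi+e)>0$ for $|\xi|\ge1$. Lemma 2.6 transforms $F_w+(f^\sigma,\cdot)+c^\sigma$ into $(\varphi+e)(\xi)+\|v\|^2$. By Lemma 2.7, a diffeomorphism of $\mathbb R^m$ transforms $\varphi+e$ into $\varphi$. □

The converse follows from a standard Galerkin reduction, cf. [2], together with Lemma 2.6.

**Theorem 5.4.** *For every $y_d\in L^2(\Omega)$, there are $m$, a function $\varphi\in C^\infty(\mathbb R^m)$ satisfying Assumption 2.1, a constant $c$, and a diffeomorphism $\Phi$ such that (1.4) holds.*

*Proof.* By (5.1), it suffices to treat $G:=F-\frac2\nu(y_d,\cdot)=\|\cdot\|_X^2+T$. Its sublevel sets are bounded, and there is $R>0$ with $G'(y)y>0$ for $\|y\|_X\ge R$. Let $Ly$ consist of the first $m$ coefficients of $y/R$ in an orthonormal basis of $X$.

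All stationary points satisfy $\|y\|_X<R$. They and all minimizers on the fibers over $D$ lie in a ball that is independent of $m$. Since $T$ is compact, we can choose $m$ so large that $G''(y)[v,v]\ge\|v\|_X^2$ for all $y$ in this ball and all $v\in\ker L$. Hence $G$ reduces to some function $\psi$.

For $|\xi|=1$, we have $\|z(\xi)\|_X\ge R$ and $z'(\xi)\xi-z(\xi)\in\ker L$. Consequently,

$$\xi\cdot\nabla\psi(\xi)=G'(z(\xi))z(\xi)>0.$$

Extend $\psi$ smoothly with compact support. Then add a large multiple of a smooth radial function that vanishes on $D$, has positive radial derivative outside $D$, and tends to infinity. Lemma 2.6 applies to the resulting function. □

## 6. Optimal control problems with prescribed local minima

If (1.4) holds, then the stationary points of $J$ are the controls $\Phi(\xi,0)$ with $\nabla\varphi(\xi)=0$. Such a control is a local or global solution if and only if $\xi$ is a local or global minimizer of $\varphi$. It satisfies (1.3) if and only if $\varphi''(\xi)$ is positive definite.

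For instance, $\varphi(\xi)=\frac12|\xi-a|^2|\xi-b|^2$ with $a\ne b$ is a Morse function. So the double well that is built into the control cost in [16] can also be produced by the target alone. Other choices of $\varphi$ give the following examples.

**Corollary 6.1.** *Let $N\ge1$ and $k\ge2$ be integers, and let $c_1,\dots,c_N\in\mathbb R$. Each of the following situations occurs in (1.1)–(1.2) for some $y_d\in C_c^\infty(\Omega)$.*

1. *There are exactly $N$ local solutions $\bar u_1,\dots,\bar u_N$. All of them satisfy (1.3), and $J(\bar u_i)=c+c_i$ with a common constant $c$. In particular, there can be exactly $N$ global solutions.*
2. *There is exactly one stationary point $\bar u$, and it is the global solution. The kernel of $J''(\bar u)$ has dimension $N$. A growth condition $J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{L^2}^s$ holds near $\bar u$ with some $\delta>0$ if and only if $s\ge2k$.*
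3. *There is a stationary point $\bar u$ with $J(u)\ge J(\bar u)-C\|u-\bar u\|_{L^2}^{2k+1}$ near $\bar u$, but some neighborhood of $\bar u$ contains no local solution.*

*Proof.* We apply Theorem 5.3. For the first claim, take a Morse function on $\mathbb R$ that equals $\xi^2$ for large $|\xi|$ and has exactly $N$ local minima, with values $c_i$. For the second, take $\varphi=\sum_{i=1}^N\xi_i^{2k}$. For the third, take $\varphi=\xi^{2k+2}-\xi^{2k+1}$ and $\bar u=\Phi(0,0)$. The growth estimates carry over because $\Phi$ is locally bi-Lipschitz. □

In the second situation, no test that establishes (1.3) can succeed, however fine the mesh, although the solution is unique. Moreover, the functions $\xi^{2k+2}$ and $\xi^{2k+2}-\xi^{2k+1}$ agree at the origin up to order $2k$. Hence no coordinate-invariant condition on the derivatives of $J$ at a point, up to a fixed order, characterizes local optimality for all targets.

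These examples persist under sufficiently wide control constraints.

**Corollary 6.2.** *For every $y_d\in L^\infty(\Omega)$, there is $C_0>0$ with the following property. If $u_a\le-C_0$ and $u_b\ge C_0$, then adding the constraints $u_a\le u\le u_b$ to (1.1) changes neither the stationary points nor the global solutions.*

*Proof.* For any control, the adjoint state $p\in H_0^1(\Omega)$ solves $-\Delta p+3y^2p=y-y_d$. On $\{p>1\}$, we have

$$-\Delta p\le y-3y^2+\|y_d\|_{L^\infty}\le\tfrac1{12}+\|y_d\|_{L^\infty},$$

and the analogous bound holds for $-p$. The maximum principle gives $\|p\|_{L^\infty}<\nu C_0$ with a constant $C_0$ that is independent of the control. So the first-order condition $u=\operatorname{Proj}_{[u_a,u_b]}(-p/\nu)$ is equivalent to $u=-p/\nu$. In particular, all global solutions of the unconstrained problem are feasible. □

We end with two comments on the hypotheses. First, Theorem 5.3 is false for $n=1$. In that case, the kernel of $J''(\bar u)$ is described by two linear second-order ordinary differential equations with zero values at the left endpoint. Its dimension is therefore at most two.

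Second, we do not know which functions with critical points of infinite multiplicity can be realized exactly. They can always be approximated. Any $\varphi\in C^\infty(\mathbb R^m)$ can be modified outside $D$ and rescaled so that Theorem 5.2 applies. Thus, up to an additive constant, $\varphi$ is a limit in every $C^j(D)$ of value functions

$$\xi\mapsto\min\{J(u):\ (g_i,y_u-w)=\xi_i,\ i=1,\dots,m\}$$

with $y_d,w,g_i\in C_c^\infty(\Omega)$.
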